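\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf On Cusp Location Estimation under Small Noise: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion process with small noise is observed, and its drift has a cusp at
an unknown point. We give a short proof of Kutoyants' theorem on the maximum
likelihood and Bayesian estimators of this point: consistency, limit
distributions, convergence of all moments and asymptotic efficiency of the
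Bayesian estimators. The assumptions are unchanged. The local behavior of the
likelihood ratio comes from one It\^o identity applied to two test functions,
and its tails from one hitting time. Neither local times nor the general
theorems of Ibragimov and Khasminskii are needed.
\end{abstract}

\section{Introduction}

Suppose that we observe a path $X^\eps=(X_t,\ 0\le t\le T)$ of the equation
\begin{equation}
\label{sde}
\mathrm{d}X_t=S(\vt,X_t)\dd t+\eps\dd W_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a standard Wiener process,
$S(\vt,x)=a|x-\vt|^\kappa+h(x)>0$ and $0<\kappa<\frac12$. The location $\vt$
of the cusp is to be estimated as $\eps\to0$. The Fisher information is
infinite, and the error of estimation has the order
$$
\vp=\eps^{1/H},\qquad H=\kappa+\tfrac12 .
$$

The study of cusps goes back to Prakasa Rao \cite{PR}, who treated independent
observations. A general theory, based on the normalized likelihood ratio, was
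built by Ibragimov and Khasminskii \cite{IH}. It was applied to Poisson
processes in \cite{D}, to ergodic diffusions in \cite{DK}, and to signals in
white noise in \cite{CDK,KKNH}. The survey \cite{DKKN} explains heuristically
why fractional Brownian motion appears in all these models.

For the model \eqref{sde} the result is due to Kutoyants \cite{K}, and his is
the only earlier proof that we know. It compares $X_t$ with the solution $x_t$
of the noiseless equation, and it uses the local time of $X$. Its longest part
is the tail estimate of the likelihood ratio, which is split into three ranges
of the local parameter and involves four exceptional events. The conclusion is
then drawn from Theorems 1.10.1 and 1.10.2 of \cite{IH}. The comparison is
laborious because the noise shifts the path by an amount of order $\eps$, far
more than the width $\vp$ of the window that carries the information.

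In this note we make no such comparison near the cusp. It does not matter
\emph{when} the path crosses the window, only \emph{how long} the crossing
takes. The crossing lasts a time of order $\vp$, during which the noise
contributes only $\eps\sqrt\vp=\vp^{1+\kappa}\ll\vp$. This is expressed by the
identity \eqref{ito} below. It gives both the limit of the likelihood ratio and
the bound on its increments. The same observation, made at the first visit to
$\vt$, gives the tail estimate for all values of the local parameter at once.

The plan of proving these three properties is that of \cite{IH}, and our
passage from them to the estimators is a condensed form of the argument given
there. Occupation times already play a role in \cite{DK,K}. The change of
variable in Lemma \ref{L1} is due to N.V.~Krylov (see \cite[Lemma 1]{K}).
Bounding an occupation time by applying It\^o's formula to the solution of a
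differential equation, as in Lemma \ref{L2}\,(i), is a classical device; see
\cite{KX} for a recent use. All these steps are proved here.

\section{Main result}

Let $x_t(\vt)$ solve $\dot x_t=S(\vt,x_t)$ with initial value $x_0$. We keep the
assumption of \cite{K}.

\medskip\noindent
{\bf Condition $\mathcal A$.} {\it $S(\vt,x)=a|x-\vt|^\kappa+h(x)$ with $a>0$
and $\kappa\in(0,\frac12)$. The function $h$ is bounded and continuously
differentiable, $|h'|\le H_1$ and $h\ge b>0$. The parameter set
$\Theta=(\alpha,\beta)$ satisfies $x_0<\alpha$ and
$\beta<\inf_{\vt\in\Theta}x_T(\vt)$.}

\medskip
The drift grows at most linearly. By Girsanov's theorem
\cite[Section 5.3]{KS}, for every real $\vt$ the equation \eqref{sde} has a
solution, unique in law. Its law $\Pb_\vt$ is equivalent to that of
$x_0+\eps W$, with density
$$
L(\vt,X^\eps)=\exp\left\{\frac1{\eps^2}\int_0^TS(\vt,X_t)\dd X_t
-\frac1{2\eps^2}\int_0^TS(\vt,X_t)^2\dd t\right\}.
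$$
We use a version of $L$ that is continuous in $\vt$; it exists by Lemma
\ref{L4}. The maximum likelihood estimator (MLE) $\hat\vt_\eps$ is any
measurable maximizer of $L$ on $[\alpha,\beta]$. Given a continuous positive
prior density $p$ on $\Theta$, the Bayesian estimator (BE) is
$$
\tilde\vt_\eps=\frac{\int_\Theta\theta\,p(\theta)L(\theta,X^\eps)\dd\theta}
{\int_\Theta p(\theta)L(\theta,X^\eps)\dd\theta}.
$$

Let $W^H$ be a two-sided fractional Brownian motion, that is, a continuous
centered Gaussian process with $W^H(0)=0$ and
$\Ex(W^H(u)-W^H(v))^2=|u-v|^{2H}$. Put
$$
Z(u)=e^{W^H(u)-|u|^{2H}/2},\qquad
\hat u=\arg\max_{u\in\RR}Z(u),\qquad
\tilde u=\frac{\int_\RR uZ(u)\dd u}{\int_\RR Z(u)\dd u}.
$$
Almost surely $W^H(u)=o(|u|^{2H})$ at infinity, so the integrals converge, and
the maximum of $Z$ is attained at exactly one point \cite{Pf}. Finally, put
$$
\Lambda=a^2\int_\RR\left(|s-1|^\kappa-|s|^\kappa\right)^2\dd s,\qquad
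\Gamma_\vt^2=\frac{\Lambda}{h(\vt)},\qquad \gamma_\vt=\Gamma_\vt^{1/H}.
$$

Efficiency refers to the following lower bound.

\begin{proposition}[\cite{K}]
\label{P1}
Under condition $\mathcal A$, for every $\vt_0\in\Theta$ and all estimators
$\bar\vt_\eps$,
\begin{equation}
\label{low}
\liminf_{\delta\to0}\ \liminf_{\eps\to0}\sup_{|\vt-\vt_0|\le\delta}
\eps^{-2/H}\,\Ex_\vt(\bar\vt_\eps-\vt)^2\ \ge\
\frac{\Ex\,\tilde u^2}{\gamma_{\vt_0}^2}.
\end{equation}
\end{proposition}
We derive it after the theorem. An estimator is {\it asymptotically efficient}
if, for every $\vt_0\in\Theta$, both limits in \eqref{low} exist and equality
holds.

\begin{theorem}[\cite{K}]
\label{T1}
Under condition $\mathcal A$ the following holds uniformly for $\vt$ in compact
subsets of $\Theta$. The MLE and the BE are consistent, under $\Pb_\vt$
$$
\hat u_\eps:=\frac{\hat\vt_\eps-\vt}{\eps^{1/H}}\Longrightarrow
\frac{\hat u}{\gamma_\vt},\qquad\quad
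\tilde u_\eps:=\frac{\tilde\vt_\eps-\vt}{\eps^{1/H}}\Longrightarrow
\frac{\tilde u}{\gamma_\vt},
$$
and for every $m>0$
$$
\Ex_\vt|\hat u_\eps|^m\longrightarrow\gamma_\vt^{-m}\,\Ex|\hat u|^m,\qquad\quad
\Ex_\vt|\tilde u_\eps|^m\longrightarrow\gamma_\vt^{-m}\,\Ex|\tilde u|^m .
$$
Moreover, the BE is asymptotically efficient.
\end{theorem}
That the two limit laws are different is checked in Section 3.

\medskip\noindent
{\bf Proof.} All limits are taken along an arbitrary sequence of pairs
$(\eps,\vt)$ with $\eps\to0$ and $\vt\to\vt_0\in\Theta$. Since $\gamma_\vt$ is
positive and continuous, convergence along all such sequences gives the asserted
uniformity. Positive constants $c,C$ may change from line to line. In the lemmas
they depend only on the model, and not on $\vt\in\Theta$ or $\eps\in(0,1]$. We
take $W$ to be defined for all $t\ge0$ and use the standard bound
\begin{equation}
\label{max}
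\Pb\Big(\max_{s\le t}|W_s|\ge y\Big)\le2e^{-y^2/(2t)} .
\end{equation}

Magnify the neighborhood of the cusp by setting $\xi_t=(X_t-\vt)/\vp$, and write
$$
I(f)=\frac1{\sqrt\vp}\int_0^Tf(\xi_t)\dd W_t,\qquad
J(f)=\frac1\vp\int_0^Tf(\xi_t)\dd t .
$$
For bounded $f$, the variable $I(f)$ is the terminal value of a martingale with
quadratic variation $J(f^2)$. As $\eps=\vp^{\kappa+1/2}$, under $\Pb_\vt$ the
normalized likelihood ratio equals
\begin{equation}
\label{Z}
Z_\eps(u):=\frac{L(\vt+\vp u,X^\eps)}{L(\vt,X^\eps)}
=\exp\left\{I(g_u)-\tfrac12J(g_u^2)\right\},\qquad u\in\RR,
\end{equation}
where $g_u(s)=a(|s-u|^\kappa-|s|^\kappa)$. Each $g_u$ is continuous and is
$O(|s|^{\kappa-1})$ at infinity. Hence it is bounded and square integrable, and
a linear substitution gives
\begin{equation}
\label{g}
\|g_u-g_v\|_2^2=\Lambda|u-v|^{2H}.
\end{equation}
Here $\|\cdot\|_q$ is the norm of $L^q(\RR)$. Let
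$\bar S(s)=a|\vp s|^\kappa+h(\vt+\vp s)$, so that
$\mathrm{d}\xi_t=\vp^{-1}\bar S(\xi_t)\dd t+\vp^{\kappa-1/2}\dd W_t$. For
$w\in C^1(\RR)$, It\^o's formula for a primitive of $w$ reads
\begin{equation}
\label{ito}
\int_{\xi_0}^{\xi_T}w(s)\dd s
=J\left(\bar Sw+\tfrac12\vp^{2\kappa}w'\right)+\vp^\kappa I(w).
\end{equation}

About the global behavior of the path we need only that it passes $\beta$.
Define $r>0$ and $M<\infty$ by
$$
3r=\inf_{\vt\in\Theta}x_T(\vt)-\beta,\qquad
M=\sup\{S(\vt,x):\ \vt\in\Theta,\ \alpha-r\le x\le\beta+3r\}.
$$

\begin{lemma}
\label{L1}
$\Pb_\vt(X_T\le\beta+r)\le2e^{-c/\eps^2}$.
\end{lemma}
{\bf Proof.} The increasing function $G(y)=\int_{x_0}^y\mathrm{d}x/S(\vt,x)$
satisfies $G(x_T(\vt))=T$. Hence $G(\beta+2r)\le T-r/M$. Fix $\delta\in(0,r)$
with $T(a\delta^\kappa+H_1\delta)/b<r/M$. The process $V=X-\eps W$ has
derivative $S(\vt,X_t)$. If $\eps\max_{t\le T}|W_t|\le\delta$, then
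$|S(\vt,X_t)-S(\vt,V_t)|\le a\delta^\kappa+H_1\delta$, and so
$$
G(V_T)=\int_0^T\frac{S(\vt,X_t)}{S(\vt,V_t)}\dd t>T-\frac rM .
$$
Thus $V_T>\beta+2r$ and $X_T>\beta+r$. It remains to apply \eqref{max}. \eop

\begin{lemma}
\label{L2}
Let $f$ be bounded, continuous and integrable. Then
\begin{itemize}
\item[\rm(i)] $\Ex_\vt J(|f|)\le\|f\|_1/b$ for all $\vt\in\RR$ and $\eps>0$;
\item[\rm(ii)] $J(f)\to h(\vt_0)^{-1}\int_\RR f(s)\dd s$ in probability.
\end{itemize}
\end{lemma}
{\bf Proof.} (i) Put $\eta=\vp^{2\kappa}/(2b)$ and
$$
w(s)=\frac1{b\eta}\int_{-\infty}^se^{-(s-y)/\eta}\,|f(y)|\dd y .
$$
This function is bounded and nonnegative, $\|w\|_1=\|f\|_1/b$, and
$bw+\frac12\vp^{2\kappa}w'=|f|$. Since $\bar S\ge b$, identity \eqref{ito}
gives $J(|f|)\le\|w\|_1-\vp^\kappa I(w)$. Take expectations.

(ii) By (i) and density in $L^1(\RR)$, we may assume that $f$ is smooth with
compact support. Now use \eqref{ito} with $w=f$. By (i) and the equality
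$\Ex_\vt I(f)^2=\Ex_\vt J(f^2)$,
$$
\Ex_\vt\left|h(\vt_0)J(f)-\int_{\xi_0}^{\xi_T}f\right|
\le\frac{\|(\bar S-h(\vt_0))f\|_1}{b}+\frac{\vp^{2\kappa}\|f'\|_1}{2b}
+\frac{\vp^\kappa\|f\|_2}{\sqrt b}.
$$
The right side tends to zero, because $\bar S\to h(\vt_0)$ uniformly on the
support of $f$. Finally, $\xi_0\to-\infty$, and $\xi_T\to+\infty$ in probability
by Lemma \ref{L1}. \eop

\begin{lemma}
\label{L3}
The finite-dimensional distributions of $Z_\eps$ converge to those of
$Z_0(u)=Z(\gamma_{\vt_0}u)$.
\end{lemma}
{\bf Proof.} Let $g=\sum_j\lambda_jg_{u_j}$ be a finite linear combination. By
Lemma \ref{L2}\,(ii), $J(g^2)\to\sigma^2:=\|g\|_2^2/h(\vt_0)$. By \eqref{g} and
polarization, $\sigma^2$ is the variance of
$\Gamma_{\vt_0}\sum_j\lambda_jW^H(u_j)$. The time change theorem
\cite[Theorem V.1.7]{RY} gives $I(g)=B(J(g^2))$ for a standard Wiener process
$B$, which depends on $\eps$ and may live on an enlarged space. The law of the
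modulus of continuity of $B$ does not depend on $\eps$, so
$I(g)-B(\sigma^2)\to0$ in probability. Hence the variables $I(g_{u_j})$ converge
jointly in law to $\Gamma_{\vt_0}W^H(u_j)$. Also
$J(g_u^2)\to\Gamma_{\vt_0}^2|u|^{2H}$. The claim follows from \eqref{Z}, since
$\Gamma_{\vt_0}W^H(\cdot)$ has the law of $W^H(\gamma_{\vt_0}\,\cdot)$. \eop

From now on $Y=Z_\eps^{1/2}$. Note that $Y(0)=1$ and $\Ex_\vt Y(u)^2=1$.

\begin{lemma}
\label{L4}
$\Ex_\vt|Y(u)-Y(v)|^2\le\dfrac{\Lambda}{2b}\,|u-v|^{1+2\kappa}$ for all
$u,v\in\RR$.
\end{lemma}
{\bf Proof.} The left side is the squared Hellinger distance between
$\Pb_{\vt+\vp u}$ and $\Pb_{\vt+\vp v}$. So it suffices to treat $v=0$ and an
arbitrary real $\vt$. From $y\ge1+\ln y$, \eqref{Z}, Lemma \ref{L2}\,(i) and
\eqref{g},
$$
2-2\Ex_\vt Y(u)\le-\Ex_\vt\ln Z_\eps(u)=\tfrac12\Ex_\vt J(g_u^2)
\le\frac{\Lambda}{2b}|u|^{1+2\kappa}. \eqno\square
$$

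Kolmogorov's criterion \cite[Theorem I.2.1 and its proof]{RY} says the following.
If $\Ex|Y(u)-Y(v)|^2\le C_0|u-v|^{1+2\kappa}$ on a unit interval and
$0<\nu<\kappa$, then $Y$ has a continuous version, and the second moment of its
H\"older constant of order $\nu$ is bounded in terms of $C_0,\kappa,\nu$ only.
This provides the continuous version of $L$, common to all the equivalent
measures $\Pb_\vt$. Fix $\nu=\kappa/2$ and let $K_n$ be the H\"older constant of
$Y$ on $[n,n+1]$. Then
\begin{equation}
\label{K}
\Ex_\vt K_n\le C\qquad\text{for all } n\in\mathbb Z .
\end{equation}

\begin{lemma}
\label{L5}
If $\vp|u|\le\beta-\alpha+1$, then $\Ex_\vt Y(u)\le Ce^{-c|u|^{2H}}$.
\end{lemma}
{\bf Proof.} Let $u\ne0$ and put
$$
\rho=\min\Big(\frac14,\frac r{\beta-\alpha+1}\Big),\qquad
d=\rho\,\vp|u|\le r,\qquad t_0=\frac d{2M}.
$$
Let $\tau=T\wedge\inf\{t:X_t=\vt\}$ and
$$
F=\Big\{X_T>\beta+r,\quad
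\eps\max_{s\le t_0}|W_{\tau+s}-W_\tau|<d/2\Big\}.
$$
On $F$ the path reaches $\vt$ and then leaves $(\vt-d,\vt+d)$ before time $T$.
The exit takes longer than $t_0$: in that time, inside this interval, the drift
moves the path by at most $Mt_0=d/2$ and the noise by less than $d/2$. So
$|\xi_t|\le|u|/4$ on $[\tau,\tau+t_0]\subset[0,T]$. For such $t$ we have
$g_u(\xi_t)\ge a(3^\kappa-1)|u/4|^\kappa$, and therefore
$$
J(g_u^2)\ge c\,\vp^{-1}t_0|u|^{2\kappa}\ge c|u|^{2H}\qquad\text{on }F .
$$
The process $W_{\tau+s}-W_\tau$ is a Wiener process. By Lemma \ref{L1} and
\eqref{max},
$$
\Pb_\vt(F^c)\le2e^{-c/\eps^2}+2e^{-Md/(4\eps^2)}\le4e^{-c|u|^{2H}} .
$$
Here we used $|u|^{2H}=(d/\rho)^{2H}\eps^{-2}\le C\min(1,d)\,\eps^{-2}$, which
holds because $2H>1$ and $d\le r$. Now write
$$
Y(u)=e^{I(g_u)/2-J(g_u^2)/8}\cdot e^{-J(g_u^2)/8}.
$$
The first factor has mean one. Using this on $F$ and the Cauchy--Schwarz
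inequality on $F^c$, we get
$\Ex_\vt Y(u)\le e^{-c|u|^{2H}}+\Pb_\vt(F^c)^{1/2}$. \eop

Lemmas \ref{L3}--\ref{L5} are the three properties on which the general theorems
of \cite{IH} rest. Instead of quoting those theorems, we bound both estimators
by a single random variable. Let
$\UU_\eps=\{u:\ \alpha\le\vt+\vp u\le\beta\}$.

\begin{lemma}
\label{L6}
There is a constant $\mu>0$ such that
$$
\zeta:=K_0+\sup_{u\in\UU_\eps}e^{\mu|u|}Y(u)\qquad\text{satisfies}\qquad
\Ex_\vt\zeta\le C .
$$
\end{lemma}
{\bf Proof.} Suppose that $[n,n+1]$ meets $\UU_\eps$. On this interval Lemma
\ref{L5} applies and gives $\Ex_\vt Y(u)\le Ce^{-c_1|n|}$ with some $c_1>0$.
Comparing a value of $Y$ with its average over a subinterval of length
$\delta\le1$ containing the point, we get
$$
\max_{[n,n+1]}Y\le\frac1\delta\int_n^{n+1}Y(u)\dd u+K_n\delta^\nu .
$$
Take $\delta=e^{-c_1|n|/2}$. By \eqref{K}, the mean of this maximum is at most
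$Ce^{-2\mu|n|}$, where $\mu=c_1\nu/4$. Multiply by $e^{\mu(|n|+1)}$ and sum over
$n$. \eop

{\it Bounds on the estimators.} We have $\zeta\ge1$. Since
$Y(\hat u_\eps)\ge Y(0)=1$,
\begin{equation}
\label{mle}
e^{\mu|\hat u_\eps|}\le\zeta .
\end{equation}
For the BE put $p_\eps(u)=p(\vt+\vp u)$, with $p=0$ outside $\Theta$. Then
$$
\tilde u_\eps=\frac1D\int_\RR u\,p_\eps(u)Z_\eps(u)\dd u,\qquad
D=\int_\RR p_\eps(u)Z_\eps(u)\dd u .
$$
From here on the constants may also depend on $p$ and $\vt_0$. Fix $\delta>0$
with $[\vt_0-2\delta,\vt_0+2\delta]\subset\Theta$. Far enough along the
sequence, $c\le p_\eps(u)\le C$ for $|u|\le\delta/\vp$, and this range contains
$[0,1]$. As $\|p_\eps\|_1=1/\vp$,
$$
\int_\RR e^{-\mu|u|}p_\eps(u)\dd u\le C+\vp^{-1}e^{-\mu\delta/\vp}\le C .
$$
On $\UU_\eps$ we have $Z_\eps(u)\le\zeta^2e^{-2\mu|u|}$, and hence
\begin{equation}
\label{tail}
\int_\RR e^{\mu|u|}p_\eps(u)Z_\eps(u)\dd u\le C\zeta^2 .
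\end{equation}
Since $K_0\le\zeta$, we have $Y\ge\frac12$ on $[0,(2\zeta)^{-1/\nu}]$, so
$D\ge c\,\zeta^{-1/\nu}$. Jensen's inequality for the probability density
$p_\eps Z_\eps/D$ gives
\begin{equation}
\label{be}
e^{\mu|\tilde u_\eps|}\le C\zeta^{2+1/\nu}.
\end{equation}
By \eqref{mle} and \eqref{be}, $|\hat u_\eps|+|\tilde u_\eps|\le C(1+\ln\zeta)$.
So every moment of $\hat u_\eps$ and $\tilde u_\eps$ stays bounded. In
particular, both estimators are consistent.

\medskip
{\it Passage to the limit.} By \eqref{K} and $Y(0)=1$, the laws of $Z_\eps$ are
tight in $C(\RR)$ with the topology of locally uniform convergence. By Lemma
\ref{L3}, $Z_\eps\Rightarrow Z_0$ in this space.

The pairs $(Z_\eps,\hat u_\eps)$ are tight as well. Let $(Z_0,u^*)$ be a limit in
law along a subsequence. For fixed $v$, the condition
$Z_\eps(\hat u_\eps)\ge Z_\eps(v)$ holds as soon as $v\in\UU_\eps$, and it
defines a closed subset of $C(\RR)\times\RR$. So almost surely
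$Z_0(u^*)\ge Z_0(v)$ for all rational $v$. Thus $u^*$ is the unique maximizer
$\hat u/\gamma_{\vt_0}$ of $Z_0$.

In the two integrals that define $\tilde u_\eps$, the region $|u|>R$ contributes
at most $C\zeta^2e^{-\mu R/2}$, by \eqref{tail}. This tends to zero in
probability as $R\to\infty$, uniformly along the sequence. On $[-R,R]$ we have
$p_\eps\to p(\vt_0)$ uniformly. Hence the two integrals converge in law, jointly
with $Z_\eps$, to $p(\vt_0)\int uZ_0(u)\dd u$ and
$p(\vt_0)\int Z_0(u)\dd u>0$. Altogether,
\begin{equation}
\label{joint}
(\hat u_\eps,\tilde u_\eps)\Longrightarrow\gamma_{\vt_0}^{-1}(\hat u,\tilde u).
\end{equation}
All moments are bounded, so they converge too. Finally, the uniform convergence
of the second moment gives, for small $\delta$,
$$
\lim_{\eps\to0}\sup_{|\vt-\vt_0|\le\delta}\Ex_\vt\tilde u_\eps^2
=\Ex\,\tilde u^2\sup_{|\vt-\vt_0|\le\delta}\gamma_\vt^{-2}.
$$
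Letting $\delta\to0$ shows that the BE is asymptotically efficient. The theorem
is proved. \eop

\noindent
{\bf Proof of Proposition \ref{P1}.} This is the usual comparison with the Bayes
risk, as in \cite{IH,K}. Condition $\mathcal A$ remains valid for the smaller
parameter set $\Theta'=(\vt_0-\delta,\vt_0+\delta)\subset\Theta$. Let
$\tilde\vt_\eps$ be the BE for the uniform prior on $\Theta'$. It is a
conditional mean, so
\begin{equation}
\label{pyth}
\int_{\Theta'}\Ex_\vt(\bar\vt_\eps-\vt)^2\dd\vt
=\int_{\Theta'}\Ex_\vt\left[(\tilde\vt_\eps-\vt)^2
+(\bar\vt_\eps-\tilde\vt_\eps)^2\right]\mathrm{d}\vt .
\end{equation}
Divide by $2\delta\vp^2$ and drop the last term. By Theorem \ref{T1} and Fatou's
lemma, the inner lower limit in \eqref{low} is at least
$\Ex\,\tilde u^2\,(2\delta)^{-1}\int_{\Theta'}\gamma_\vt^{-2}\dd\vt$. Let
$\delta\to0$. \eop

\section{Discussion}

Lemmas \ref{L2} and \ref{L5} also replace two steps that need more justification
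in the arXiv version of \cite{K}. In Lemma 3 there, weak convergence of the
local time is used as convergence at the shrinking scale $\vp$. In the third
case of Lemma 5 there, the comparison of indicators bounds an occupation time
from above, whereas a bound from below is required.

The proof gives slightly more than was stated. By \eqref{mle} and Lemma
\ref{L6},
\begin{equation}
\label{exp}
\sup_{0<\eps\le1}\ \sup_{\vt\in\Theta}\ \Ex_\vt\,e^{\mu|\hat u_\eps|}<\infty ,
\end{equation}
with no restriction to compact sets. By \eqref{be}, the BE has a bounded
exponential moment on compact sets for small $\eps$, even if the prior density
is unbounded near $\alpha$ or $\beta$.

For the comparison of the two limit laws, \cite{K} refers to simulations; see
\cite{KKNH}. Here is a proof that they differ, and in fact that
$\Ex\,\hat u^2>\Ex\,\tilde u^2$. Take for $\bar\vt_\eps$ in \eqref{pyth} the MLE
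on $\Theta'$ and divide by $\vp^2$. On the left use dominated convergence, which
\eqref{exp} allows. On the right use \eqref{joint} and Fatou's lemma. This gives
$$
\Ex\,\hat u^2\ge\Ex\,\tilde u^2+\Ex(\hat u-\tilde u)^2 .
$$
Suppose that $\hat u=\tilde u$ almost surely. Let $k\le0$ be a smooth nonzero
function supported in $[1,2]$. Since $k(0)=0$, we have
$k(u)=\int(e^{iu\lambda}-1)\hat k(\lambda)\dd\lambda$, where
$\int|\hat k(\lambda)|^2|\lambda|^{1+2H}\dd\lambda<\infty$. The spectral measure
of $W^H$ is a multiple of $|\lambda|^{-1-2H}\dd\lambda$, so $k$ belongs to its
Cameron--Martin space, and $Ze^k$ and $Z$ have equivalent laws. Hence the
maximizer of $Ze^k$ also equals its barycenter almost surely. The event
$\{\hat u\le0\}$ has probability at least $\frac12$ by symmetry. On this event
the maximizer of $Ze^k$ is still $\hat u$, but
$$
\int_\RR(u-\hat u)Z(u)e^{k(u)}\dd u<\int_\RR(u-\hat u)Z(u)\dd u=0 .
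$$
This contradiction shows that $\Ex(\hat u-\tilde u)^2>0$.

\end{document}
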